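# Singular perturbation of optimal control problems on random multi-domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Mayer problems with a slow and a fast variable, whose dynamics jump across interfaces in the fast variable. The velocity sets are bounded, convex and Lipschitz in the slow variable, the fast variable is uniformly controllable, and the final cost is periodic in it. Forcadel and Rao found the singular limit for the periodic chessboard in the plane. We prove almost sure convergence, locally uniformly outside a terminal layer, for every stationary ergodic multi-domain, in any dimension and with no regularity of the interfaces. In the periodic case we obtain the optimal rate $\sqrt\varepsilon$. For independent cells of finitely many types in dimension $n\ge2$, the error lies between $-C\varepsilon^{1/10}$ and $C|\log\varepsilon|^{-(n-1)/(n+1)}$ with high probability. If the velocity sets of one type contain those of the others, the upper bound becomes $C/|\log\varepsilon|$, and a two-phase random chessboard shows that this order is optimal.

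**Key words.** singular perturbations, optimal control, Hamilton-Jacobi-Bellman equations, multi-domains, random media, rate of convergence

**AMS subject classifications.** 49L25, 93C70, 35B27, 60K37

## 1 Introduction

This paper deals with two-scale control systems whose fast variable moves through a composite medium. In the model case, $\mathbb R^n$ is divided into two phases $D_1,D_2$, and

$$
\dot X=f(X,Y,\alpha),\qquad \varepsilon\dot Y=g_i(X,Y,\alpha)\quad\text{when }Y\in D_i,\qquad \alpha(\cdot)\in A. \tag{1.1}
$$

One minimizes a final cost $\varphi(X(T),Y(T))$, and $v^\varepsilon$ denotes the value function. Forcadel and Rao [14] took $n=2$ and let $D_1,D_2$ be the two colours of the periodic chessboard. Assuming that $Y$ is controllable, they showed that $v^\varepsilon$ tends to the solution of an effective Hamilton-Jacobi-Bellman equation. Their proof uses periodic correctors and the stratified structure of the interfaces, and it gives no rate. Our aim is to remove both the periodicity and the geometric assumptions, and to estimate the error.

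For continuous dynamics, the averaging method is developed in Gaitsgory [15] and the viscosity approach in Alvarez and Bardi [2]. Grammel [16] obtained the order $\varepsilon^{1/3}$ for differential inclusions under a transitivity condition. Nguyen and Siconolfi [20] allowed a noncompact fast variable, confined by a coercive cost. Homogenization on periodic multi-domains is studied in [7]. In periodic homogenization of continuous convex coercive Hamiltonians, the rate is $\varepsilon$ (Tran and Yu [26]), and Han and Jang [17] obtained $\sqrt\varepsilon$ when there is also a slow dependence.

In random media, the closest results also concern continuous coercive Hamiltonians. Homogenization in the convex case is due to Souganidis [22] and to Rezakhanlou and Tarver [21]. Armstrong, Cardaliaguet and Souganidis [4] proved algebraic error estimates under a finite range of dependence; see also [3]. In [4] the Hamiltonian is minimal at zero momentum at every point. One of the two bounds there also requires a condition on the law of this minimum near its supremum, without which convergence can be arbitrarily slow.

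For (1.1), minimality at zero momentum would mean that nothing is lost by keeping $Y$ at rest. This fails in general, because the same control acts on $X$ and $Y$. The best strategy may then be to run around a long closed curve inside a rare pattern of cells. We show that this makes the error logarithmic even for two phases chosen by a fair coin, and we prove a logarithmic bound for every independent medium with finitely many types of cells. The mechanism recalls the clearings of Brownian motion among random obstacles [24].

The proofs work directly with trajectories. The qualitative part adapts the metric method of [5, 12, 21, 22]. The probabilistic estimates follow first-passage percolation [1, 18, 25], as in [4]. The idea of cutting a curve into boundedly many pieces goes back to Burago [9] and is used in [11, 17, 26]. The main new ingredients are Proposition 4.4, which bounds the loss caused by using only patterns of a given size, and the example of Section 6.1.

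### 1.1 Setting of the problem

Let $d,n\ge1$ and $T>0$. Let $\Omega$ be a Polish space with a completed Borel probability measure $\mathbb P$. Let $(\tau_z)_{z\in\mathbb Z^n}$ be an ergodic group of measure-preserving Borel maps of $\Omega$. The medium is a multifunction $\Phi:\mathbb R^d\times\mathbb R^n\times\Omega\rightsquigarrow\mathbb R^d\times\mathbb R^n$. Writing $d_H$ for the Hausdorff distance, we make the following assumptions.

**(H1)** There are $M,L,r>0$ such that:

1. $\Phi$ has a Borel graph and compact convex values contained in $\overline B(0,M)$;
2. $d_H(\Phi(x,y,\omega),\Phi(x',y,\omega))\le L|x-x'|$;
3. for all $(x,y,\omega)$ and $|q|\le r$, there is $p$ with $(p,q)\in\Phi(x,y,\omega)$;
4. $\Phi(x,y+z,\omega)=\Phi(x,y,\tau_z\omega)$ for $z\in\mathbb Z^n$.

**(H2)** The function $\varphi:\mathbb R^d\times\mathbb R^n\to\mathbb R$ is bounded, Lipschitz, and $\mathbb Z^n$-periodic in $y$.

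The medium is called *periodic* if $\Omega$ is a single point. We usually omit $\omega$. A *trajectory* is a Lipschitz solution of $(\dot X,\varepsilon\dot Y)\in\Phi(X,Y)$, and

$$
v^\varepsilon(t,x,y):=\inf\{\varphi(X(T),Y(T)):\ (X,Y)\text{ is a trajectory with }(X,Y)(t)=(x,y)\}.
$$

We set $\overline\varphi(x):=\min_y\varphi(x,y)$ and $T_\varepsilon:=T-\varepsilon\sqrt n/r$. The error estimates in random media use two further assumptions.

**(H3)** (Independence) $\Omega=\mathcal K^{\mathbb Z^n}$ for a finite set of colours $\mathcal K$, and $\tau_z$ is the shift. The coordinates $\omega_z$ are independent and identically distributed, and every colour has positive probability. The set $\Phi(x,y,\omega)$ depends on $\omega$ only through the $\omega_z$ with $|z-y|_\infty\le1$.

**(H4)** (A dominant colour) There is a constant colouring $\omega^*$ such that $\Phi(x,y,\omega)\subset\Phi(x,y,\omega^*)$ for all $x,y,\omega$.

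**Remark 1.1.** For (1.1), one takes $\Phi=\Phi_i:=\{(f,g_i)(x,y,a):a\in A\}$ in $D_i$, and the convex hull of the adjacent $\Phi_i$ on the interfaces. After the change of variable $y\mapsto y/2$, the problem of [14], where $\Phi$ is also taken bounded and convex valued, is a periodic medium. Colouring the squares independently gives a medium satisfying (H3). It satisfies (H4) if $\Phi_2\subset\Phi_1$.

The periodicity of $\varphi$ in $y$ is used implicitly in [14, Section 5, Step 3]. Since $v^\varepsilon(T,\cdot)=\varphi$, a terminal layer has to be excluded whenever $\varphi$ depends on $y$.

A *path* at $x$ is a Lipschitz curve $\gamma=(\xi,Y):[0,\ell]\to\mathbb R^d\times\mathbb R^n$ with $(\dot\xi,\dot Y)\in\Phi(x,Y)$ a.e. We say that it goes from $Y(0)$ to $Y(\ell)$. Its duration is $\ell(\gamma):=\ell$, and we write $\Delta\gamma:=\xi(\ell)-\xi(0)$. Define

$$
F(s,x,y):=\{\Delta\gamma/s:\ \gamma\text{ is a path at }x\text{ from }y,\ \ell(\gamma)=s\},\qquad
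h(s,x,y,P):=\sup_{p\in F(s,x,y)}(-p\cdot P).
$$

The letters $C,c$ denote positive constants depending only on $d,n,M,L,r,T$, the Lipschitz constant of $\varphi$ and, under (H3), the law of $\omega_0$.

### 1.2 Main results

**Theorem 1.2 (Effective Hamiltonian).** *Assume (H1). There is a deterministic function $\overline H(x,P)$, convex and positively homogeneous in $P$, with*

$$
|\overline H(x,P)|\le M|P|,\qquad |\overline H(x,P)-\overline H(x',P)|\le C|P||x-x'|,
$$

*such that almost surely, for every $R>0$,*

$$
\lim_{s\to\infty}\ \sup_{|x|\le R,\ |y|\le Rs,\ |P|=1}|h(s,x,y,P)-\overline H(x,P)|=0. \tag{1.2}
$$

*Moreover, $\overline H(x,P)$ is the infimum of the numbers $\lambda$ for which, almost surely, there is a Lipschitz function $w$ with $w(y)=o(|y|)$ at infinity and*

$$
w(Y(0))\le w(Y(\ell))+P\cdot\Delta\gamma+\lambda\ell\quad\text{for every path }\gamma\text{ at }x. \tag{1.3}
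$$

Inequality (1.3) is the integrated form of the subsolution condition in the cell problem. On the periodic chessboard, (1.2) and [14, Proposition 4.2] show that $\overline H$ is the effective Hamiltonian of [14]. Let $v$ be the unique bounded Lipschitz viscosity solution of

$$
-\partial_tv+\overline H(x,D_xv)=0\ \text{ in }(0,T)\times\mathbb R^d,\qquad v(T,\cdot)=\overline\varphi. \tag{1.4}
$$

**Theorem 1.3 (Convergence).** *Assume (H1)-(H2). Almost surely, for every $R>0$,*

$$
\lim_{\varepsilon\to0}\ \sup_{0\le t\le T_\varepsilon,\ |x|\le R,\ |y|\le R/\varepsilon}|v^\varepsilon(t,x,y)-v(t,x)|=0 .
$$

*If the medium is periodic and $\varepsilon\le1$, then $|v^\varepsilon-v|\le C\sqrt\varepsilon$ on $[0,T_\varepsilon]\times\mathbb R^d\times\mathbb R^n$.*

**Theorem 1.4 (Rate in independent media).** *Assume (H1)-(H3) and $n\ge2$. Let $\beta=1$ if (H4) holds, and $\beta=\frac{n-1}{n+1}$ otherwise. For every $\varepsilon_0\in(0,\frac12]$, with probability at least $1-C\exp(-\varepsilon_0^{-1/20})$,*

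$$
-C\varepsilon^{1/10}\le v^\varepsilon(t,x,y)-v(t,x)\le \frac{C}{|\log\varepsilon|^{\beta}}
$$

*for all $0<\varepsilon\le\varepsilon_0$, $0\le t\le T_\varepsilon$ and $|x|,|y|\le1/\varepsilon$.*

**Theorem 1.5 (Optimality).** *Let $n\ge2$.*

*(i) There is a problem of the form (1.1), on unit cubes coloured by a fair coin, which satisfies (H1)-(H4) and for which, almost surely, for all small $\varepsilon$,*

$$
v^\varepsilon(0,0,0)-v(0,0)\ge\frac c{|\log\varepsilon|},\qquad \sup_{y\in\mathbb R^n}v^\varepsilon(0,0,y)-v(0,0)\ge c .
$$

*(ii) There is a periodic problem of the form (1.1) which satisfies (H1)-(H2) and for which $v^\varepsilon(0,0,0)-v(0,0)\ge c\sqrt\varepsilon$ for all small $\varepsilon$.*

Thus the order of the error is optimal in the periodic case and under (H4), and convergence in a random medium need not be uniform in $y\in\mathbb R^n$. Without (H4), the best logarithmic exponent lies in $[\frac{n-1}{n+1},1]$; we do not determine it. The exponent $1/10$ has not been optimized.

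Section 2 reduces the problem to estimates on $h$. Section 3 constructs $\overline H$, and Section 4 quantifies (1.2). Theorems 1.3 and 1.4 are proved in Section 5, and Theorem 1.5 in Section 6.

## 2 Preliminary results

We use the following existence theorem [13, §5]. Suppose that a bounded multifunction has nonempty compact convex values, is measurable in time, and is upper semicontinuous in the state. Then the associated differential inclusion has a solution for every initial state.

Measurability in time will always follow from the Borel graph of $\Phi$ and the measurable projection theorem [10, Chapter III]. That theorem also shows that infima and suprema over paths are measurable in $\omega$.

By (H1) and the existence theorem, every $r$-Lipschitz curve $Y$ is the fast component of a path. Likewise, every $(r/\varepsilon)$-Lipschitz curve is the fast component of a trajectory with any prescribed initial slow state. In particular, any two points $y,y'$ are joined by a path of duration $|y-y'|/r$, which we call a *connection*. Placing a connection before a path and stopping at time $s$ gives

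$$
|h(s,x,y,P)-h(s,x,y',P)|\le C|y-y'|/s\qquad(|P|=1). \tag{2.1}
$$

**Lemma 2.1 (Cutting a curve).** *Let $Z:[0,\ell]\to\mathbb R^k$ be Lipschitz and let $\alpha\in[0,1]$. There are at most $k+1$ nonoverlapping intervals, of total length $\alpha\ell$, over which the increments of $Z$ add up to $\alpha(Z(\ell)-Z(0))$.*

*Proof.* Stromquist and Woodall [23] proved that, given $k+1\ge2$ nonatomic probability measures on a circle, some union of at most $k$ arcs has measure $\alpha$ for all of them. Identify $0$ with $\ell$, choose $b>\|\dot Z\|_\infty$, and apply this to the normalizations of $dt$ and $(b+\dot Z_i)\,dt$, $1\le i\le k$. ∎

For $\varepsilon\ge0$, let $F^\varepsilon(s,x,y)$ be the set of values $\xi(s)/s$, where

$$
(\dot\xi,\dot Y)\in\Phi(x+\varepsilon\xi,Y),\qquad(\xi,Y)(0)=(0,y). \tag{2.2}
$$

Then $F^0=F$. For $\varepsilon>0$, the set $F^\varepsilon(s,x,y)$ consists of the mean slow velocities of the trajectories from $(x,y)$ over a time $\varepsilon s$. In the next proof the fast curve is only slowed down, never displaced, so no regularity in $y$ is needed.

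**Lemma 2.2 (Freezing the slow variable).** *We have*

$$
d_H\big(F^\varepsilon(s,x,y),F^{\varepsilon'}(s,x',y)\big)\le C\big(|x-x'|+(\varepsilon+\varepsilon')s\big).
$$

*In particular, $h$ is $C$-Lipschitz in $(x,P)$ for $|P|\le1$.*

*Proof.* Put $e:=L(|x-x'|+2M(\varepsilon+\varepsilon')s)$ and $\kappa:=1+e/r$. Both sets are nonempty subsets of $\overline B(0,M)$, so we may assume $0<e\le r$. Let $(\xi,Y)$ solve (2.2). For $t\in[0,s]$ and $|\zeta|\le2Ms$, set

$$
\Gamma(t,\zeta):=\big\{p:\ (p,\dot Y(t))\in\kappa\,\Phi(x'+\varepsilon'\zeta,Y(t)),\ \ |p-\dot\xi(t)|\le(1+M/r)e\big\}.
$$

This set is nonempty for a.e. $t$. Indeed, $\Phi(x'+\varepsilon'\zeta,Y(t))$ contains a point $(p_1,q_1)$ within $e$ of $(\dot\xi,\dot Y)(t)$. It also contains a point $(p_2,q_2)$ with $q_2=r(\dot Y(t)-q_1)/e$. By convexity, $p_1+(e/r)p_2\in\Gamma(t,\zeta)$.

The multifunction $\Gamma$ has compact convex values in $\overline B(0,2M)$ and a closed graph in $\zeta$. Extend it to all $\zeta$ by projecting on $\overline B(0,2Ms)$, and solve $\dot\xi'\in\Gamma(t,\xi')$ with $\xi'(0)=0$. The solution stays in that ball. Hence $(\xi',Y)(\cdot/\kappa)$ solves (2.2) for $(x',\varepsilon')$, and $|\xi'(s/\kappa)-\xi(s)|\le Ces$. Exchanging the two systems completes the proof. ∎

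In the rest of this section, $\overline H$ is any function that is convex and positively homogeneous in $P$ and satisfies the two bounds in Theorem 1.2. Then

$$
\overline H(x,P)=\max_{p\in\overline F(x)}(-p\cdot P)
$$

for a $C$-Lipschitz multifunction $\overline F$ with compact convex values in $\overline B(0,M)$. The following argument is that of Blackwell's approachability theorem [8].

**Lemma 2.3.** *Let $e>0$ and let $J\ge1$ be an integer. Suppose that $h(s,x,y',P)\ge\overline H(x,P)-e$ whenever $|P|=1$ and $|y'-y|\le MJs$. Then*

$$
\operatorname{dist}(\bar p,F(Js,x,y))\le4e+2MJ^{-1/2}\qquad\text{for all }\bar p\in\overline F(x).
$$

*Proof.* Starting from $y$, we concatenate $J$ paths of duration $s$, with mean slow velocities $p_1,\dots,p_J$. Let $S_j:=\sum_{i\le j}(p_i-\bar p)$. Using the hypothesis in the direction of $S_{j-1}$, we choose the $j$-th path so that $S_{j-1}\cdot(p_j-\bar p)\le2e|S_{j-1}|$. Then

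$$
|S_j|^2\le|S_{j-1}|^2+4e|S_{j-1}|+4M^2 .
$$

So $S:=\max_j|S_j|$ satisfies $S^2\le4eJS+4M^2J$, which gives $S\le4eJ+2M\sqrt J$. ∎

**Proposition 2.4 (Averaging).** *Assume (H1)-(H2), and let $v$ solve (1.4). Fix $(t,x,y)$, $s\ge1$ and $e>0$, and put $U:=\overline B(x,MT)\times\overline B(y,MT/\varepsilon)$.*

*(i) If $h(s,x',y',P)\le\overline H(x',P)+e$ for $(x',y')\in U$ and $|P|=1$, then $v^\varepsilon(t,x,y)\ge v(t,x)-C(e+\varepsilon s)$.*

*(ii) If $t\le T_\varepsilon$, and $\operatorname{dist}(\bar p,F(s,x',y'))\le e$ for $(x',y')\in U$ and $\bar p\in\overline F(x')$, then $v^\varepsilon(t,x,y)\le v(t,x)+C(e+\varepsilon s)$.*

*Proof.* It is classical that $v$ is the value function of $\dot X\in\overline F(X)$ with final cost $\overline\varphi$, and that it is $C$-Lipschitz [6]. Put $\eta:=\varepsilon s$. By convexity and Filippov's theorem, the set reached from $x'$ in time $\eta$ by this inclusion is within Hausdorff distance $C\eta^2$ of $x'+\eta\overline F(x')$. Dynamic programming gives

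$$
\Big|v(t',x')-\min_{p\in\overline F(x')}v(t'+\eta,x'+\eta p)\Big|\le C\eta^2\qquad(t'+\eta\le T). \tag{2.3}
$$

Consider the times $t_i:=t+i\eta\le T$. All trajectories from $(t,x,y)$ remain in $U$.

In case (i), Lemma 2.2 shows that the mean slow velocity of any trajectory on $[t_i,t_{i+1}]$ is within $e+C\eta$ of $\overline F(X(t_i))$. By (2.3),

$$
v(t_{i+1},X(t_{i+1}))\ge v(t_i,X(t_i))-C\eta(e+\eta).
$$

Sum over $i$, and use the Lipschitz bound on the last incomplete step. This gives $\overline\varphi(X(T))\ge v(t,x)-C(e+\eta)$, and (i) follows because $\varphi\ge\overline\varphi$.

In case (ii), Lemma 2.2 lets us build a trajectory step by step whose mean slow velocity on each step is within $C(e+\eta)$ of a minimizer in (2.3). Extend it arbitrarily up to time $T$. Then $\overline\varphi(X(T))\le v(t,x)+C(e+\eta)$. By periodicity, $\varphi(X(T),\cdot)$ has a minimum point within $\sqrt n$ of $Y(T_\varepsilon)$. Modify the trajectory on $[T_\varepsilon,T]$ so that $Y$ ends at this point. The final slow state moves by at most $C\varepsilon\le C\eta$, which proves (ii). ∎

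## 3 The cell problem

Fix $x$ and a unit vector $P$, and write $h(s,y)$ for $h(s,x,y,P)$. All constants are independent of $x$ and $P$.

### 3.1 The metric problem

A *loop* is a path of positive duration with $Y(\ell)=Y(0)$ in $\mathbb R^n$. We define the gain and the cost of a path by

$$
G(\gamma):=-\frac{P\cdot\Delta\gamma}{\ell(\gamma)},\qquad c_\lambda(\gamma):=P\cdot\Delta\gamma+\lambda\ell(\gamma).
$$

The supremum of $G$ over all loops is invariant under the maps $\tau_z$. It therefore equals a constant $\lambda_*\in[-M,M]$ on an invariant set of full probability, on which we work. For $\lambda_*\le\lambda\le M+1$, let

$$
m_\lambda(y,y'):=\inf\{c_\lambda(\gamma):\ \gamma\text{ goes from }y\text{ to }y'\}.
$$

Loops have nonnegative cost, and any path can be closed by a connection. Hence

$$
|m_\lambda(y,y')|\le C|y-y'|,\qquad m_\lambda(y,y'')\le m_\lambda(y,y')+m_\lambda(y',y''). \tag{3.1}
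$$

In particular, $m_\lambda$ is $C$-Lipschitz. Applying the first bound at $\lambda_*$ shows that every path from $y$ to $y'$ satisfies

$$
(\lambda-\lambda_*)\,\ell(\gamma)\le c_\lambda(\gamma)+C|y-y'|. \tag{3.2}
$$

We need a standard consequence of the multiparameter ergodic theorem [19]. If $\mathbb P(E)>0$, then almost surely the set $\{z:\tau_z\omega\in E\}$ has asymptotic density $\mathbb P(E)$ in the dilates $\rho Q$ of every rational cube $Q$. Thus, as $\rho\to\infty$,

$$
\sup_{|y|\le\rho}\operatorname{dist}\big(y,\{z\in\mathbb Z^n:\tau_z\omega\in E\}\big)=o(\rho)\quad\text{almost surely}. \tag{3.3}
$$

**Lemma 3.1 (Shape theorem).** *For each $\lambda\in[\lambda_*,M+1]$, there is a deterministic, Lipschitz, positively homogeneous function $\overline m_\lambda$ such that almost surely*

$$
\sup_{|y|,|y'|\le\rho}|m_\lambda(y,y')-\overline m_\lambda(y'-y)|=o(\rho).
$$

*Proof.* For $z\in\mathbb Z^n$, Kingman's subadditive theorem [19] gives the almost sure convergence of $m_\lambda(0,kz)/k$ as $k\to\infty$. By the Lipschitz bound, the limit is invariant under the whole group, so it is a constant $\overline m_\lambda(z)$. The same bound extends the convergence to all directions, uniformly:

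$$
\rho^{-1}\sup_{|z|\le\rho}|m_\lambda(0,z)-\overline m_\lambda(z)|\to0\quad\text{almost surely}.
$$

By Egorov's theorem, this convergence is uniform on an event $E$ of positive probability. Given $|y|,|y'|\le\rho$, use (3.3) to choose $z_0$ with $\tau_{z_0}\omega\in E$ and $|z_0-y|=o(\rho)$. Then $m_\lambda(y,y',\omega)=m_\lambda(0,y'-y,\tau_{z_0}\omega)+o(\rho)$, and the claim follows. ∎

A path from $y$ to $y'$ lasts at least $|y-y'|/M$. Consequently,

$$
\overline m_{\lambda'}(z)\ge\overline m_\lambda(z)+(\lambda'-\lambda)|z|/M\qquad(\lambda'\ge\lambda). \tag{3.4}
$$

Since $c_M\ge0$, we can define

$$
\overline H(x,P):=\inf\{\lambda\in[\lambda_*,M+1]:\ \overline m_\lambda\ge0\text{ on }\mathbb R^n\}\in[\lambda_*,M]. \tag{3.5}
$$

The next lemma is deterministic. Its two lower bounds correspond to staying on a loop and to travelling in a fixed direction.

**Lemma 3.2.** *Let $s>0$ and $\lambda\in[\lambda_*,M+1]$.*

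*(a) $h(s,y)\le\lambda-s^{-1}\inf_{|y'-y|\le Ms}m_\lambda(y,y')$.*

*(b) If the fast component of a loop $\gamma$ lies in $\overline B(y,\rho)$, then $h(s,y)\ge G(\gamma)-C\rho/s$.*

*(c) Suppose that $\lambda\ge\lambda_*+\mu$ with $\mu>0$, and that $m_\lambda(y',y'+z)<0$ for a fixed $z$ and all $|y'-y|\le Ms$. Then $h(s,y)\ge\lambda-C|z|/(\mu s)$.*

*Proof.* Part (a) follows from the definitions.

For (b), repeat the loop periodically. The average of $G$ over the windows of duration $s$ equals $G(\gamma)$. So $h(s,y')\ge G(\gamma)$ at some point $y'$ of the loop, and (2.1) applies.

For (c), concatenate paths of negative cost from $y$ to $y+z$, from $y+z$ to $y+2z$, and so on, and stop at time $s$. Each of them starts in $\overline B(y,Ms)$ and, by (3.2), lasts between $|z|/M$ and $C|z|/\mu$. Only the last, incomplete one can have positive cost. So the total cost is at most $C|z|/\mu$. ∎

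### 3.2 Proof of Theorem 1.2

**Step 1: Convergence for fixed $(x,P)$.** All limits in this step are almost sure and uniform in $|y|\le Rs$.

If $\overline H<\lambda\le M+1$, then $\overline m_\lambda\ge0$. Lemmas 3.1 and 3.2(a) give $\limsup h\le\lambda$. Letting $\lambda\downarrow\overline H$ along a sequence, we get $\limsup h\le\overline H$.

Suppose that $\overline H>\lambda_*$, and take $\lambda\in(\lambda_*,\overline H)$. There is a unit vector $\nu$ with $\overline m_\lambda(\nu)<0$. For fixed $\delta>0$ and large $s$, Lemma 3.1 allows us to apply Lemma 3.2(c) with $z=\delta s\nu$. Hence $\liminf h\ge\lambda-C\delta/(\lambda-\lambda_*)$. Let $\delta\to0$, and then $\lambda\uparrow\overline H$ along a sequence.

Suppose that $\overline H=\lambda_*$, and take $\lambda<\lambda_*$. For large $\rho_0$, the ball $B(0,\rho_0)$ contains a loop with $G>\lambda$ with positive probability. By (3.3) and Lemma 3.2(b), $\liminf h\ge\lambda$. In both cases, $h\to\overline H$.

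**Step 2: Dependence on $(x,P)$.** Extend $\overline H$ by homogeneity. It inherits from $h$ the convexity in $P$, the bound $M|P|$, and the Lipschitz estimate of Lemma 2.2. Step 1 on a countable dense set of pairs $(x,P)$, together with equicontinuity, gives (1.2).

**Step 3: Subsolutions.** If $w$ is sublinear and satisfies (1.3), then

$$
h(s,0)\le\lambda+s^{-1}\sup_{|y|\le Ms}(w(y)-w(0)),
$$

so $\overline H\le\lambda$. For the converse, the case $P=0$ is trivial, and by scaling we may assume $|P|=1$. Let $\overline H<\lambda\le M+1$. By (3.4) and Lemma 3.1, $m_\lambda(y,y')\to+\infty$ as $|y'|\to\infty$. So $w(y):=\inf_{y'}m_\lambda(y,y')$ is finite. By (3.1), it is $C$-Lipschitz and satisfies (1.3). It is also stationary, so (3.3) with $E=\{|w(0)|\le b\}$ and $b$ large shows that it is sublinear. ∎

## 4 Approximation of the effective Hamiltonian

### 4.1 Periodic media

**Proposition 4.1.** *In a periodic medium satisfying (H1), $d_H(F(s,x,y),\overline F(x))\le C/s$ for all $x,y$ and $s\ge1$.*

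*Proof.* Let $p\in F(s,x,y)$. Prolong the corresponding path by a connection to a nearest point of $y+\mathbb Z^n$. The new mean slow velocity $p'$ satisfies $|p-p'|\le C/s$. The prolonged path can be repeated indefinitely, so (1.2) gives $-p'\cdot P\le\overline H(x,P)$ for all $P$. Thus $p'\in\overline F(x)$.

Now let $\bar p\in\overline F(x)$. By (1.2) and Lemma 2.3, some path of duration $\ell\ge s$ has mean slow velocity within $1/s$ of $\bar p$. Lemma 2.1 extracts at most $d+1$ pieces with total duration $s$ and the same overall mean. Translate them by lattice vectors and join them, starting from $y$, by connections of total duration at most $C$. Stopping at time $s$ gives a point of $F(s,x,y)$ within $C/s$ of $\bar p$. ∎

### 4.2 Fluctuations of the metric

For the rest of Section 4, assume (H1), (H3) and $n\ge2$. A path *sees* the site $z\in\mathbb Z^n$ if $Y$ meets $Q_z:=z+[-1,1]^n$. A path of duration $\ell$ sees at most $C(1+\ell)$ sites, and it remains a path if the other sites are recoloured.

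Every finite pattern has positive probability. Therefore

$$
\lambda_*=\sup\{G(\gamma):\ \gamma\text{ is a loop in some colouring}\}, \tag{4.1}
$$

and (3.1), (3.2) and Lemma 3.2 hold for every $\omega$. In the next two lemmas, $0<\mu\le1$ and $\lambda_*+\mu\le\lambda\le M+1$.

**Lemma 4.2 (Concentration).** *If $R\ge1$, $|y-y'|\le R$ and $a\ge0$, then*

$$
\mathbb P\big(|m_\lambda(y,y')-\mathbb E\,m_\lambda(y,y')|\ge a\big)\le C\exp(-c\mu a^2/R).
$$

*Proof.* Write $m(\omega):=m_\lambda(y,y',\omega)$. By (3.2), paths of cost at most $m+1$ last at most $CR/\mu$. So $m$ depends on finitely many sites. Fix $\omega$ and such a path $\gamma$. The set $N$ of sites that it sees has at most $CR/\mu$ elements.

Suppose that $\omega'$ differs from $\omega$ at $k$ sites of $N$. Follow $\gamma$ until it first meets $Q_z$ for one of these sites. Replace the part between that time and its last visit to this $Q_z$ by a connection in $\omega'$. The connection costs at most $C$, and by (3.1) the removed part costs at least $-C$. Continue with the rest of $\gamma$ and the remaining sites. After at most $k$ replacements we have a path in $\omega'$, so

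$$
m(\omega')\le m(\omega)+1+Ck. \tag{4.2}
$$

Talagrand's inequality [25, Theorem 4.1.1] states that, on a finite product of probability spaces,

$$
\mathbb P(E)\,\mathbb P(d_T(\cdot,E)\ge u)\le e^{-u^2/4},\qquad
d_T(\omega,E):=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \inf_{\omega'\in E}\sum_z\alpha_z\mathbf 1_{\{\omega_z\ne\omega'_z\}}.
$$

Take $E=\{m\ge b+a\}$ with $a\ge2$. If $m(\omega)\le b$, then (4.2) and the choice $\alpha=|N|^{-1/2}\mathbf 1_N$ give $d_T(\omega,E)\ge ca\sqrt{\mu/R}$. Hence

$$
\mathbb P(m\le b)\,\mathbb P(m\ge b+a)\le\exp(-c\mu a^2/R).
$$

Choosing $b$ or $b+a$ to be a median gives the stated bound around the median; for $a<2$ that bound is trivial. By integration, the mean is within $C\sqrt{R/\mu}$ of the median, and the lemma follows. ∎

Put $\widehat m(z):=\mathbb E\,m_\lambda(0,z)$ for $z\in\mathbb R^n$. Stationarity and (3.1) give

$$
|\mathbb E\,m_\lambda(y,y+z)-\widehat m(z)|\le C,\qquad \widehat m(z+z')\le\widehat m(z)+\widehat m(z')+C. \tag{4.3}
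$$

**Lemma 4.3 (Deterministic error).** *If $R\ge2$ and $|z|\le R$, then*

$$
-C\le\widehat m(z)-\overline m_\lambda(z)\le C\mathcal E(R),\qquad \mathcal E(R):=\mu^{-1}\sqrt{R\log(R/\mu)} .
$$

*Proof.* By dominated convergence, $\widehat m(kz)/k\to\overline m_\lambda(z)$. Together with (4.3), this gives the lower bound.

By (3.2), paths from $0$ to $2z$ that are optimal up to $1$ stay in a ball $B$ of radius $CR/\mu$. Apply Lemma 4.2, a union bound over pairs of lattice points, and the Lipschitz bound. We find a colouring in which

$$
|m_\lambda(y,y')-\widehat m(y'-y)|\le C\mathcal E(R)\qquad\text{for all }y,y'\in B .
$$

In this colouring, take such a path $\gamma$ from $0$ to $2z$. Lemma 2.1 with $\alpha=\frac12$ gives at most $d+n+1$ pieces $\gamma_i$. Their fast displacements $z_i$ add up to $z$, and their costs add up to $c_\lambda(\gamma)/2$. Therefore

$$
\widehat m(z)\le\sum_i\widehat m(z_i)+C\le\sum_ic_\lambda(\gamma_i)+C\mathcal E(R)\le\tfrac12\widehat m(2z)+C\mathcal E(R).
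$$

Iterate this inequality, and use $\sum_{j\ge0}2^{-j}\mathcal E(2^jR)\le C\mathcal E(R)$. ∎

### 4.3 Loops in small patterns

A ball of radius $\rho$ can be expected to contain a prescribed pattern only if the pattern has $O(\log\rho)$ sites. We therefore need to know how well small patterns approximate (4.1). For $K\ge3^n$, let $\lambda_K$ be the supremum of $G$ over the loops, in all colourings, that see at most $K$ sites. Set

$$
\delta_K:=\sup_{x\in\mathbb R^d,\ |P|=1}(\lambda_*-\lambda_K).
$$

**Proposition 4.4.** *With $\beta$ as in Theorem 1.4, we have $\delta_K\le CK^{-\beta}$.*

*Proof.* Let $\gamma$ be a loop in some colouring, and let $k\ge1$. We construct a loop $\gamma'$, in another colouring, such that

$$
\ell(\gamma')\le Ck,\qquad G(\gamma')\ge G(\gamma)-Ck^{-\beta}. \tag{4.4}
$$

This suffices, because $\gamma'$ sees at most $Ck$ sites, and $\delta_K\le2M$ for all $K$.

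**Step 1: Cutting.** By repeating $\gamma$, we may assume $\ell(\gamma)\ge k$. Lemma 2.1 gives at most $d+n+1$ pieces $\gamma_i$, with fast displacements $z_i$, such that

$$
\sum_i\ell(\gamma_i)=k,\qquad \sum_iz_i=0,\qquad -\sum_iP\cdot\Delta\gamma_i=kG(\gamma). \tag{4.5}
$$

Translate each $\gamma_i$ by a lattice vector so that it starts within $\sqrt n$ of $\sum_{j<i}z_j$. Each piece is now a path in its own translate of the colouring. In cyclic order, each piece ends within $2\sqrt n$ of the start of the next.

Under (H4), all the pieces are paths in $\omega^*$. Joining them by connections in $\omega^*$ gives (4.4) with $\beta=1$.

**Step 2: Separating the pieces.** Without (H4), two pieces may require different colours at the same site. Let $\rho:=k^{2/(n+1)}$. Translate each piece, together with its colouring, by a further vector $\zeta_i$. The $\zeta_i$ are chosen independently and uniformly in $\{0,\dots,\lceil\rho\rceil\}^n$.

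Call a time on a piece *bad* if the position at that time is within $\ell^\infty$-distance $2$ of another piece. Fix a time on the $i$-th piece, the vector $\zeta_i$, and an index $j\ne i$. The $j$-th piece has length at most $Mk$. So at most $Ck$ values of $\zeta_j$ bring it within distance $2$ of the given position.

Each time is therefore bad with probability at most $Ck/\rho^n$. By Fubini's theorem, we can fix the $\zeta_i$ so that the bad times have total measure at most

$$
Ck^2/\rho^n=C\rho .
$$

**Step 3: A common colouring.** Define $\omega'$ as follows. A site seen by exactly one piece receives its colour from the colouring of that piece. All other sites are coloured arbitrarily.

At a time that is not bad, no other piece sees a site within $\ell^\infty$-distance $1$ of the current position. So the velocity at that time is admissible in $\omega'$.

On the bad times, slow the fast curve down by the factor $M/r$. Its speed is then at most $r$, and (H1) provides a measurable choice of slow velocity that is admissible in $\omega'$. Finally, join the pieces cyclically by connections in $\omega'$, of total duration at most $C\rho$.

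The resulting loop $\gamma'$ satisfies

$$
k\le\ell(\gamma')\le k+C\rho,\qquad \Big|\Delta\gamma'-\sum_i\Delta\gamma_i\Big|\le C\rho .
$$

Since $\rho/k=k^{-(n-1)/(n+1)}$, (4.4) follows from (4.5). ∎

**Proposition 4.5.** *There is $c_1>0$ such that the following holds for all $0<\mu\le c$, with $s:=\mu^{-7}$ and $K:=c_1|\log\mu|$. With probability at least $1-\exp(-\mu^{-1/2})$,*

$$
-C\mu-\delta_K\le h(s,x,y,P)-\overline H(x,P)\le C\mu\qquad\text{for all }|x|,|y|\le\mu^{-20},\ |P|=1 .
$$

*Proof.* By (2.1) and Lemma 2.2, it is enough to consider a $\mu$-net of triples $(x,y,P)$, which has at most $\mu^{-C}$ elements. We show that the estimate fails at a given triple with probability at most $\mu^{-C}e^{-c/\mu}$. The union bounds over $y'$ below are taken over lattice points and extended by the Lipschitz continuity of $m_\lambda$.

**Step 1: Upper bound.** Let $\lambda:=\overline H+\mu$. Then $\overline m_\lambda\ge0$, so $\mathbb E\,m_\lambda(y,y')\ge-C$ by (4.3) and Lemma 4.3. By Lemma 4.2, outside an event of probability at most $\mu^{-C}\exp(-c\mu^3s)$, we have $m_\lambda(y,y')\ge-\mu s$ for all $|y'-y|\le Ms$. Lemma 3.2(a) then gives $h\le\overline H+2\mu$.

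**Step 2: Lower bound when $\overline H\ge\lambda_*+3\mu$.** Let $\lambda:=\overline H-2\mu$. By (3.5), there is a unit vector $\nu$ with $\overline m_{\lambda+\mu}(\nu)<0$. By (3.4), $\overline m_\lambda(\nu)\le-\mu/M$. For $z:=\mu^{-5}\nu$, Lemma 4.3 gives

$$
\widehat m(z)\le-\mu^{-4}/M+C\mu^{-7/2}|\log\mu|^{1/2}\le-\mu^{-4}/(2M).
$$

By Lemma 4.2, outside an event of probability at most $\mu^{-C}\exp(-c\mu^{-2})$, we have $m_\lambda(y',y'+z)<0$ for all $|y'-y|\le Ms$. Since $|z|/(\mu s)=\mu$, Lemma 3.2(c) gives $h\ge\overline H-C\mu$.

**Step 3: Lower bound when $\overline H<\lambda_*+3\mu$.** Choose a loop $\gamma$, in some colouring, that sees at most $K$ sites and satisfies $G(\gamma)\ge\lambda_*-\delta_K-\mu$. Since the loop is connected, these sites form a set of diameter at most $CK$.

Let $p_0$ be the smallest probability of a colour, and fix $c_1$ so that $p_0^{c_1}\ge e^{-1}$. The pattern seen by $\gamma$ then has probability at least $p_0^K\ge\mu$. The ball $B(y,\mu^{-3})$ contains at least $\mu^{-2}$ disjoint lattice translates of its set of sites. By independence, the probability that none of them carries the pattern is at most

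$$
(1-\mu)^{\mu^{-2}}\le e^{-1/\mu}.
$$

If one of them does, Lemma 3.2(b) gives $h\ge G(\gamma)-C\mu^4\ge\overline H-\delta_K-C\mu$. ∎

## 5 Proof of Theorems 1.3 and 1.4

**Step 1: Ergodic media.** Fix $\omega$ such that (1.2) holds. Fix also $R>0$, $\delta\in(0,1)$ and an integer $J\ge1$, and put $s:=\delta/(J\varepsilon)$. For small $\varepsilon$, (1.2) gives $|h(s,x,y,P)-\overline H(x,P)|\le\delta$ whenever

$$
|x|\le R+MT,\qquad |y|\le(R+MT+M)/\varepsilon,\qquad |P|=1 .
$$

Apply Proposition 2.4(i) with the time $s$. Then apply Lemma 2.3 and Proposition 2.4(ii) with the time $Js$. The supremum in Theorem 1.3 is thus at most $C(\delta+J^{-1/2})$ for small $\varepsilon$. Since $\delta$ and $J$ are arbitrary, it tends to zero.

**Step 2: Periodic media.** Propositions 4.1 and 2.4 give $|v^\varepsilon-v|\le C(1/s+\varepsilon s)$ for $t\le T_\varepsilon$ and all $s\ge1$. Take $s=\varepsilon^{-1/2}$. This completes the proof of Theorem 1.3.

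**Step 3: Independent media.** After enlarging $C$, we may assume that $\varepsilon_0$ is small. With probability at least $1-C\exp(-\varepsilon_0^{-1/20})$, the conclusion of Proposition 4.5 holds for all dyadic numbers $\mu=2^{-j}\le\varepsilon_0^{1/10}$.

Given $\varepsilon\le\varepsilon_0$, choose such a $\mu$ with $\mu\le\varepsilon^{1/10}<2\mu$. Put $s:=\mu^{-7}$ and $J:=\lceil\mu^{-2}\rceil$, so that $\varepsilon Js\le C\mu$. If $|x|,|y|\le1/\varepsilon$, then Lemma 2.3 and Proposition 2.4 involve only points of norm at most $C\mu^{-10}\le\mu^{-20}$. Applying them as in Step 1, we obtain, for $t\le T_\varepsilon$,

$$
-C\mu\le v^\varepsilon(t,x,y)-v(t,x)\le C\big(\mu+\delta_{c_1|\log\mu|}\big). \tag{5.1}
$$

Proposition 4.4 now gives Theorem 1.4. ∎

**Remark 5.1.** Suppose that $(p,q)\in\Phi(x,y,\omega)$ always implies $(p,0)\in\Phi(x,y,\omega)$. This is the analogue of the structural condition of [4]. Loops with constant $Y$ then suffice in (4.1), so $\delta_K=0$, and (5.1) gives the algebraic bound $C\varepsilon^{1/10}$ on both sides.

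## 6 Proof of Theorem 1.5

In both examples, $T=1$.

### 6.1 A random chessboard

**Step 1: The system.** Let $d=1$ and $\varphi(x,y):=\min\{|x|,1\}$. Set

$$
\sigma(y):=\sin2\pi y_2,\qquad W(y):=\cos^2(2\pi y_2)+\sum_{j=3}^n\cos^2(\pi y_j),\qquad \Lambda(y,u):=W(y)+|u-\sigma(y)| .
$$

For $a=(a_0,\dots,a_n)\in A:=[0,1]\times[-1,1]^n$, let

$$
f:=(1-a_0)\Lambda(y,a_1)+(n+1)a_0,\qquad
g_1:=(a_1,3a_2,a_3,\dots,a_n),\qquad
g_2:=(a_1,2a_1+a_2,a_3,\dots,a_n).
$$

The sets $\Phi_i=\{(p,q):q\in g_i(A),\ \Lambda(y,q_1)\le p\le n+1\}$ are convex, and $\overline B(0,\frac13)\subset g_2(A)\subset g_1(A)$. Colour the cubes $z+(0,1)^n$ by a fair coin, and define $\Phi$ as in Remark 1.1. Then (H1)-(H4) hold.

**Step 2: The limit.** Consider the colouring in which all cubes have colour 1, and fix $y_j=\frac12$ for $j\ge3$. With $\dot\xi=0$, one can move in the direction $e_1$ along $y_2=\frac14$, and in the direction $-e_1$ along $y_2=\frac34$. Adding two connections gives arbitrarily long loops with $\Delta\gamma\le C$.

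By (4.1) and (3.5), $\overline H(x,1)\ge0$. Since $f\ge0$, we also have $\overline H(x,1)\le0$. Hence $\min\overline F(x)=0$, and $v(0,0)=0$.

**Step 3: Cheap paths need long runs of colour 1.** We claim that there is $c_0\in(0,\frac12)$ with the following property. For every integer $k\ge1$, a path of duration $k+2$ with $\Delta\gamma<c_0$ crosses $k$ consecutive cubes of a row parallel to $e_1$, all of colour 1.

Along such a path, $W(Y)$ is nonnegative and $C$-Lipschitz, and its integral is less than $c_0$. So $W(Y)\le C\sqrt{c_0}$ throughout. If $c_0$ is small, then $Y_2$ stays within $\frac1{10}$ of one point of $\frac14+\frac12\mathbb Z$. Similarly, each $Y_j$ with $j\ge3$ stays within $\frac1{10}$ of one point of $\frac12+\mathbb Z$. The path thus remains inside one row, and $\sigma(Y)$ has a constant sign $\iota=\pm1$. Moreover,

$$
|\dot Y_1-\iota|\le|\dot Y_1-\sigma(Y)|+1-\sigma(Y)^2\le\dot\xi .
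$$

So on every time interval, the increment of $\iota Y_1$ differs from the length of the interval by less than $c_0$. It follows that the path crosses $k$ consecutive cubes completely, each in time at most $1+c_0$.

In a cube of colour 2 we have $|\dot Y_2-2\dot Y_1|\le1$. Crossing such a cube would change $Y_2$ by at least $2-(1+c_0)>\frac15$, which is impossible. This proves the claim.

**Step 4: Conclusion.** The probability that $B(0,2^j)$ meets a run of $(n+1)j$ consecutive cubes of colour 1 is at most $Cj2^{-j}$. By the Borel-Cantelli lemma, almost surely, for all small $\varepsilon$, there is $k\le C|\log\varepsilon|$ such that $\overline B(0,M/\varepsilon)$ meets no run of length $k$.

Cut any path of duration $1/\varepsilon$ from $0$ into pieces of duration $k+2$. Step 3 gives

$$
v^\varepsilon(0,0,0)\ge\varepsilon c_0\Big\lfloor\frac1{\varepsilon(k+2)}\Big\rfloor\ge\frac c{|\log\varepsilon|}.
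$$

Almost surely there are also arbitrarily large balls of colour 2. Starting at the centre of such a ball, the same argument with $k=1$ gives $\sup_yv^\varepsilon(0,0,y)\ge c_0/4$ for small $\varepsilon$. This proves (i).

### 6.2 A periodic example

Let $d=2$, $\varphi(x,y):=\min\{|x_2|,1\}$ and $\sigma(y):=\cos2\pi y_1$. For $(a_0,q)\in[0,1]\times\overline B(0,1)$, put

$$
g_1=g_2:=q,\qquad f:=\big(\sigma(y),\ (1-a_0)\Lambda+3a_0\big),\qquad \Lambda:=\min\{|x_1|,1\}+1-\sigma(y)^2+|q| .
$$

Then (H1)-(H2) hold. Let $\delta:=\sqrt\varepsilon<1$, and consider trajectories from the origin. Switch $Y_1$ between $0$ and $\frac12$, at full speed, at times spaced by $\delta$. This keeps $|X_1|\le C\delta$ and, with $a_0=0$, gives $X_2(1)\le C\delta$. Hence $v(0,0)=0$ by Theorem 1.3.

For an arbitrary trajectory, let $D:=X_2(1)\ge\int_0^1\Lambda\,dt$, and let $\chi$ be the truncation of $X_1$ to $[-\delta,\delta]$. Almost everywhere, $\dot\chi=\sigma(Y)\mathbf 1_{\{|X_1|\le\delta\}}$, and therefore $1\le\sigma(Y)\dot\chi+\Lambda/\delta$. Also $|\frac d{dt}\sigma(Y)|\le2\pi\Lambda/\varepsilon$. Integration by parts gives

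$$
1\le\delta+\frac{2\pi\delta D}{\varepsilon}+\frac D\delta=\sqrt\varepsilon+\frac{(1+2\pi)D}{\sqrt\varepsilon}.
$$

So $D\ge c\sqrt\varepsilon$ for small $\varepsilon$, which proves (ii). ∎
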